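\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Computational Threshold for Clearing Fisher Markets of Spectrum and Information with Network Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a TV white space market, the information sold by a database improves as it gains subscribers, while a shared channel deteriorates. Luo, Gao and Huang proposed to model the case of many sellers as a Fisher market, and asked for a method that handles products whose value depends on their number of buyers. We study this question for linear utilities and fixed capacities. Suppose that the elasticity of each product's quality in its number of buyers lies between $-\beta$ and $\gamma<1$, and that budgets differ by a factor of at most $\kappa$. Let $\alpha^*=1$ if $\gamma\kappa\le1$, and let $\alpha^*=\exp(-\mathrm{KL}(\gamma\,\|\,1/\kappa))$ otherwise, where $\mathrm{KL}$ is the binary relative entropy. We give an ascending price algorithm that sells at least a fraction $\alpha^*$ of every product, oversells none, and leaves every user within a factor $e^{-\delta}$ of its best choice. Its running time is polynomial in the input size and $1/\delta$. If products may be congestible, with $\beta\ge2\gamma/(1-\gamma)$, then guaranteeing any larger fraction is PPAD-complete for some constant $\delta>0$. Full clearing obeys a dichotomy that needs no congestion: it has a fully polynomial approximation scheme when $\gamma\kappa\le1$, and is PPAD-complete for some constant $\delta$ when $\gamma\kappa>1$.
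\end{abstract}

\section{Introduction}

\subsection{Background}

A geo-location database can offer a wireless device a licensed channel for exclusive use, or information about the interference on unlicensed channels. Luo, Gao and Huang \cite{LGH} analyzed a market in which both are on sale. Two network externalities act in it at once. Each user of a shared channel adds congestion, and each subscriber makes the information of the database more accurate.

Their analysis has one database and one licensee. For many sellers, the conclusion of \cite{LGH} proposes a Fisher market, in which users spend fixed budgets and prices balance supply and demand. Without externalities, the equilibrium of a linear Fisher market solves the Eisenberg--Gale convex program \cite{EG} and can be found in polynomial time \cite{DPSV}. The authors of \cite{LGH} note that a new method is needed once the value of a product grows with its number of buyers, and they leave this open.

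The difficulty is that quality responds to the \emph{number} of buyers, whereas price responds to their \emph{money}. When a user with a small budget joins a product whose other customers are rich, the quality can rise by more than the price. Extra demand then makes the product a better bargain. We measure the largest possible size of this reversal, and show that it determines how nearly an efficient algorithm can clear a market with both externalities.

\subsection{Contributions}

We consider linear Fisher markets with any number of products and user classes. Budgets lie in $[1,\kappa]$, and the elasticity of each quality in its own market share lies in $[-\beta,\gamma]$, where $0<\gamma<1$. Qualities may also depend on the total load of a shared band (Assumption \ref{as:q}). The \emph{utilization} of a product is the fraction of its capacity that is sold. Define
\begin{equation}\label{eq:alpha}
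\alpha^*=
\begin{cases}
1,&\gamma\kappa\le1,\\[1mm]
\displaystyle\Big(\frac{1}{\gamma\kappa}\Big)^{\gamma}\Big(\frac{1-1/\kappa}{1-\gamma}\Big)^{1-\gamma},&\gamma\kappa>1.
\end{cases}
\end{equation}
Our results are the following.

\begin{itemize}
\item \emph{Market Equilibrium:} An equilibrium always exists. For generic valuations and qualities that do not depend on the shared load, it is unique when $\gamma\kappa\le1$. Uniqueness can fail whenever $\gamma\kappa>1$ (Propositions \ref{pr:exist} and \ref{pr:unique}).

\item \emph{Reaching the Threshold:} An ascending price algorithm attains utilization at least $\alpha^*$ on every product, with every user within a factor $e^{-\delta}$ of its best choice. It runs in time polynomial in the input size and $1/\delta$ (Theorem \ref{th:alg}).

\item \emph{Optimality of the Threshold:} If $\beta\ge2\gamma/(1-\gamma)$, every larger utilization is PPAD-complete to attain, for some constant $\delta>0$. Without any congestion, the same holds for every utilization above $\max\{\alpha^*,\gamma^{\gamma/(2-\gamma)}\}$ (Theorem \ref{th:hard}).

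\item \emph{Full Clearing:} Unless PPAD has polynomial-time algorithms, utilization one has a fully polynomial approximation scheme exactly when $\gamma\kappa\le1$. This holds even if all products have the same concave quality function (Corollary \ref{co:full}).
\end{itemize}

Thus, under the same complexity assumption, no efficiently solvable extension of the Eisenberg--Gale program covers the market proposed in \cite{LGH}. An arbitrarily weak positive externality rules it out once budgets are unequal enough.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:eq}--\ref{sec:hard} treat the equilibrium, the algorithm and the lower bound. Section \ref{sec:num} evaluates the threshold and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The information markets of \cite{LGH,MINE} have users with a one-dimensional type and sellers who post prices. The second paper allows several databases. Neither paper analyzes budgets or market clearing.

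The closest computational work concerns markets with social influence. Chen and Teng \cite{CT} let each trader's valuations depend on the bundles of chosen neighbors, and proved PPAD-hardness at inverse-polynomial precision. Their reduction builds the instance into the influence graph. Our market has no such graph, since all buyers of a product experience one quality and contribute equally to it. Zhao, Goktas and Greenwald \cite{ZGG} gave efficient algorithms for utilities that are jointly concave in a buyer's own bundle and those of its neighbors. A quantity multiplied by a variable quality is in general not jointly concave. In spatial economics, Allen and Arkolakis \cite{AA} proved uniqueness when congestion outweighs agglomeration for identical workers. The condition $\gamma\kappa\le1$ is a balance of the same kind for users with unequal budgets.

Our lower bound starts from the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{PC}. The same authors used it to prove that Fisher markets with separable piecewise-linear concave utilities are hard to clear within a constant error \cite{DFHM}; see also \cite{Str}. From \cite{DFHM} we borrow the use of a reference good, with several copies of the circuit tuned to different prices of that good. Our utilities are linear, so the gates need a different construction. It must also work for every clearing error below the one that our algorithm attains.

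The algorithm follows the classical principle of price adjustment under gross substitutes \cite{ABH,KC}. The new ingredient is a rule for withholding capacity that restores the monotonicity on which this principle rests.

\section{System Model}\label{sec:model}

\subsection{Products and Users}

There are $M$ divisible products, each with unit capacity. A product may be time on a licensed channel, access to a shared channel, or the query capacity of a database. There are $N$ classes of infinitesimal users. Class $i$ has mass $m_i>0$, where $\sum_i m_i=1$. Each of its users has a budget $B_i\in[1,\kappa]$ and valuations $v_{ij}\ge0$. Every class values some product, and every product is valued by some class.

A \emph{profile} is a matrix $x\ge0$ with $\sum_jx_{ij}=m_i$. The entry $x_{ij}$ is the mass of class $i$ that subscribes to product $j$. The market share, revenue and mean customer budget of product $j$ are
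\[
\eta_j=\sum_ix_{ij},\qquad R_j=\sum_iB_ix_{ij},\qquad b_j=R_j/\eta_j\in[1,\kappa].
\]
A given set $U$ of products, possibly empty, operates in a shared band. The load of that band is $T(x)=\sum_{j\in U}\eta_j$.

\subsection{Positive and Negative Network Externalities}

When the shared load is $t$, product $j$ has quality $q_j(\eta_j,t)$. Throughout, $\gamma\in(0,1)$, $\kappa\ge1$ and $\beta\ge0$ are fixed rational constants.

\begin{assumption}\label{as:q}
Each $q_j:(0,1]\times[0,1]\to(0,\infty)$ is continuously differentiable, and
\[
-\beta\le\frac{\partial\ln q_j}{\partial\ln\eta}\le\gamma,\qquad
\Big|\frac{\partial\ln q_j}{\partial t}\Big|\le\beta .
\]
\end{assumption}

For suitable constants this covers both paid services of \cite{LGH}. A licensed channel has constant quality. An information service has quality $f(t)+g(\eta)$, where $f\ge0$ and $g$ are continuously differentiable on $[0,1]$, and $g$ is positive, non-decreasing and concave. Concavity gives $\eta g'(\eta)\le g(\eta)-g(0)$, so the elasticity is at most $1-g(0)/g(1)<1$. The assumption also admits the powers $\eta^\gamma$ and $\eta^{-\beta}$. The latter describes a channel congested by its own subscribers.

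Masses, budgets and valuations are rational. The input size $n$ is taken large enough to bound $M$, $N$, $|\ln m_i|$, $|\ln q_j(1,t)|$, and $|\ln v_{ij}|$ for $v_{ij}>0$. We assume that $\ln q_j$ can be evaluated at rational points, to any requested number of bits, in polynomial time.

\subsection{A User's Choice and Market Clearing}

At price $p_j>0$, a subscriber from class $i$ receives $B_i/p_j$ units of product $j$ and utility $v_{ij}q_jB_i/p_j$. The utilization of the product is $R_j/p_j$.

\begin{definition}[Approximate Equilibrium]\label{def:eq}
Let $\alpha\in(0,1]$ and $\delta\ge0$. Positive prices $p$ and a profile $x$ form an $(\alpha,\delta)$-equilibrium if $\alpha\le R_j/p_j\le1$ for every $j$, and
\[
x_{ij}>0\ \Longrightarrow\ \frac{v_{ij}q_j}{p_j}\ge e^{-\delta}\max_k\frac{v_{ik}q_k}{p_k},
\]
where $q_k=q_k(\eta_k,T(x))$. A $(1,0)$-equilibrium is a market equilibrium.
\end{definition}

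The second condition applies to every user. It is stronger than near-optimality of the total bundle of a class, a notion studied in \cite{PCP}.

We will work with the logarithm of the price per unit of quality. Put
\[
y_j=\ln(p_j/q_j),\qquad \Phi_j(x,t)=\ln R_j-\ln q_j(\eta_j,t),\qquad E=\ln(1/\alpha).
\]
We call $y_j$ the \emph{adjusted price}. The product sells out exactly when $y_j=\Phi_j$. Definition \ref{def:eq} becomes
\begin{gather}
\Phi_j(x,T(x))\le y_j\le\Phi_j(x,T(x))+E,\label{eq:clear}\\
x_{ij}>0\ \Longrightarrow\ \ln v_{ij}-y_j\ge\max_k(\ln v_{ik}-y_k)-\delta.\label{eq:opt}
\end{gather}

\section{User Behavior and Market Equilibrium}\label{sec:eq}

\subsection{Smoothed Best Response}

Best responses jump when a class is indifferent. We therefore use the smoothed response
\begin{equation}\label{eq:logit}
x_{ij}(y)=m_i\,\frac{(v_{ij}e^{-y_j})^\rho}{\sum_k(v_{ik}e^{-y_k})^\rho}.
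\end{equation}
For $\delta\in(0,1]$ we set
\[
\epsilon=\frac{\delta}{24(1+\beta)},\qquad \rho=\lceil Cn/\delta^2\rceil,\qquad Y=(2\beta+6)n,
\]
where $C$ is a sufficiently large constant. The next lemma removes the smoothing.

\begin{lemma}[Rounding]\label{le:round}
Fix a constant $E\ge0$. Let $y\in\mathbb Q^M$, and let $t\in[0,1]$ be rational.
\begin{itemize}
\item[(a)] If $y_j\ge\Phi_j(x(y),t)-1$ for all $j$, then $y_j\ge-Y$ for all $j$.
\item[(b)] Suppose that $|T(x(y))-t|\le\epsilon$ and $-\epsilon\le y_j-\Phi_j(x(y),t)\le E+\epsilon$ for all $j$. Then an $(e^{-E},\delta)$-equilibrium can be computed in time polynomial in $n$, $1/\delta$ and the length of $(y,t)$. Its market shares are at least $e^{-O(n)}$, uniformly in $\delta$.
\end{itemize}
\end{lemma}

\subsection{Existence and Uniqueness}

\begin{proposition}[Existence]\label{pr:exist}
Under Assumption \ref{as:q}, a market equilibrium exists. For every fixed $\alpha\in(0,1]$ and $\delta>0$, finding an $(\alpha,\delta)$-equilibrium is in PPAD.
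\end{proposition}

The effect of one more subscriber is given by
\begin{equation}\label{eq:marginal}
\eta_j\frac{\partial\Phi_j}{\partial x_{ij}}=\frac{B_i}{b_j}-\frac{\partial\ln q_j}{\partial\ln\eta}\ \ge\ \frac1\kappa-\gamma .
\end{equation}
When $\gamma\kappa\le1$, extra demand never lowers $\Phi_j$. This leads to uniqueness. Call the valuations \emph{generic} if, along every cycle of the bipartite graph $\{(i,j):v_{ij}>0\}$, the alternating sum of the numbers $\ln v_{ij}$ is nonzero.

\begin{proposition}[Uniqueness]\label{pr:unique}
Consider markets that satisfy Assumption \ref{as:q}, with generic valuations and qualities independent of $t$. If $\gamma\kappa\le1$, each has exactly one market equilibrium. If $\gamma\kappa>1$, some such market has more than one.
\end{proposition}

\section{Price Adjustment -- Reaching the Threshold}\label{sec:alg}

When $\gamma\kappa>1$, we let each seller withhold some capacity, in an amount that depends on the mean budget of its customers. Let $d(b)=0$ for $b\le1/\gamma$, and let
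\[
d(b)=\gamma\ln(\gamma b)+(1-\gamma)\ln\frac{1-\gamma}{1-1/b}=\mathrm{KL}(\gamma\,\|\,1/b)\qquad\text{for }b>1/\gamma .
\]
Put $D=d(\kappa)$, so that $\alpha^*=e^{-D}$. The \emph{target} of seller $j$ is the adjusted price
\begin{equation}\label{eq:target}
\Psi_j(x,t)=\Phi_j(x,t)+D-d(b_j).
\end{equation}
At its target, a seller whose customers all have budget $\kappa$ sells out. As poorer users arrive, it withholds enough capacity to offset the gain in quality that they bring. The target depends on $x$ only through column $j$.

\begin{lemma}[Monotone Target]\label{le:mono}
On columns with $0<\eta_j\le1$, we have $\Phi_j\le\Psi_j\le\Phi_j+D$, and $\Psi_j$ is non-decreasing in every entry $x_{ij}$. Multiplying the column by $e^{-a}$, where $a\ge0$, lowers $\Psi_j$ by at most $(1+\beta)a$.
\end{lemma}

A price increase by one seller now never lowers the target of another, so prices need only move upward. Algorithm \ref{alg} runs this process for each guess of the shared load.

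\begin{algorithm}[ht]
\DontPrintSemicolon
Set $\theta=1/\lceil10\rho(1+\beta)/\epsilon\rceil$ and $h=\theta/(2+2\rho(1+\beta))$\;
\For{$t=0,\theta,2\theta,\dots,1$}{
Set all $y_j$ to one rational number in $[\underline y-1,\underline y]$, where $\underline y=\min_j\Psi_j(x(0),t)$\;
\While{some $j$ has $\Psi_j(x(y),t)-y_j>3\theta/4$, evaluated to within $\theta/4$}{
$y_j\leftarrow y_j+h$\;}
\If{$|T(x(y))-t|\le3\epsilon/4$, evaluated to within $\epsilon/4$}{
Round $(y,t)$ by Lemma \ref{le:round} with $E=D$, and stop\;}
}
\caption{Ascending prices with withheld capacity}\label{alg}
\end{algorithm}

\begin{theorem}[Attainable Utilization]\label{th:alg}
Under Assumption \ref{as:q}, for every rational $\delta\in(0,1]$, Algorithm \ref{alg} computes an $(\alpha^*,\delta)$-equilibrium in time polynomial in the input size and $1/\delta$.
\end{theorem}

\section{Market Clearing -- Hardness beyond the Threshold}\label{sec:hard}

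\subsection{The Matching Lower Bound}

\begin{theorem}[Optimality of the Threshold]\label{th:hard}
Let $\gamma\kappa>1$ and fix $\alpha\in(\alpha^*,1]$. In each of the following cases there is a constant $\delta>0$ such that finding an $(\alpha,\delta)$-equilibrium is PPAD-complete, even if no class values more than two products.
\begin{itemize}
\item[(a)] $\beta\ge2\gamma/(1-\gamma)$. The qualities $\eta^\gamma,1,\eta^{-\beta}$ and the budgets $1,\kappa$ suffice.
\item[(b)] $\alpha>\gamma^{\gamma/(2-\gamma)}$. The qualities $\eta^\gamma,1$ and the budgets $1,1/\gamma,\kappa$ suffice.
\item[(c)] $\alpha>\alpha_0$, where $\alpha_0<1$ depends only on $\gamma$. The single quality $\eta^\gamma$ and the budgets $1,1/\gamma,\kappa$ suffice.
\end{itemize}
\end{theorem}

Part (a) and Theorem \ref{th:alg} leave no gap. Taking $\alpha=1$ in part (c) gives the dichotomy for full clearing.

\begin{corollary}[Full Clearing]\label{co:full}
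If $\gamma\kappa\le1$, a $(1,\delta)$-equilibrium can be computed in time polynomial in the input size and $1/\delta$. If $\gamma\kappa>1$, this problem is PPAD-complete for some constant $\delta>0$, even when every product has quality $\eta^\gamma$.
\end{corollary}

\subsection{Signals and Links}

We now describe the parts of the reduction. Fix $\alpha$ as in Theorem \ref{th:hard}, so that $E<D$.

Every product will have a power quality $\eta^{\sigma_j}$, which lets us ignore the normalization of masses. Indeed, suppose the total mass is $S$. Divide masses and prices by $S$, and multiply each $v_{ij}$ by $S^{\sigma_j}$. This preserves utilizations and utility ratios, and hence all $(\alpha,\delta)$-equilibria.

Each product $j$ is given a reference level $r_j$. Its \emph{signal} is $w_j=y_j-r_j$. We use two kinds of classes. A \emph{captive} class values only one product. A \emph{link} from $j$ to $k$ with offset $o$ values $j$ at $e^{r_j}$, values $k$ at $e^{r_k+o}$, and values nothing else. Its \emph{threshold} is $\tau=w_j+o$. The link is \emph{on} if all of its mass subscribes to $k$, and \emph{off} if none does.

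After normalization, we round the valuations to rationals within a factor $e^{\pm\delta/2}$. By \eqref{eq:opt}, in every $(\alpha,\delta)$-equilibrium,
\begin{equation}\label{eq:link}
w_k<\tau-2\delta\ \Longrightarrow\ \text{the link is on},\qquad
w_k>\tau+2\delta\ \Longrightarrow\ \text{the link is off}.
\end{equation}

\subsection{Buffers and Switches}

The users of a link also affect the product from which the link leaves. We must therefore be able to transfer a signal from a small product to a large one. The first gadget does this by alternating between rich and poor users. In both lemmas below, no outside class other than the stated links values a product of the gadget.

\begin{lemma}[Buffer]\label{le:buffer}
In each case of Theorem \ref{th:hard}, the following holds for all sufficiently small $s>0$. For every $W>0$ there is a chain of $\ell$ products, with $\ell$ independent of $\delta$, that uses only the qualities and budgets of that case. Its first product receives one or two links, each of mass $1$ and budget $1$. Links of any budgets in $[1,\kappa]$, with total mass at most $W$, may leave its last product. Let $\Theta$ be the largest threshold of an incoming link. In every $(\alpha,\delta)$-equilibrium, the signal $w$ of the last product satisfies
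\[
\min\{\Theta,s\}-2\ell\delta\ \le\ w\ \le\ \max\{\Theta,-s\}+2\ell\delta .
\]
\end{lemma}

The second gadget reverses the direction of a signal. It works throughout the range $E<D$, which is why the two bounds meet.

\begin{lemma}[Switch]\label{le:switch}
Let $E<D$. There is a product of quality $\eta^\gamma$ with one outgoing link of mass $1$ and budget $1$, and three incoming links $\mathsf H,\mathsf C,\mathsf L$ with budgets $\kappa,1,\kappa$ and masses independent of $\delta$, that has the following property for all sufficiently small $s>0$. In every $(\alpha,\delta)$-equilibrium in which $-s<\tau_{\mathsf L}<\tau_{\mathsf H}<s$, its signal $w$ satisfies
\[
\tau_{\mathsf C}<\tau_{\mathsf L}-4\delta\ \Longrightarrow\ |w-\tau_{\mathsf H}|\le2\delta,\qquad
\tau_{\mathsf C}>\tau_{\mathsf H}+4\delta\ \Longrightarrow\ |w-\tau_{\mathsf L}|\le2\delta .
\]
\end{lemma}

One switch inverts a signal but does not enlarge it. In the proof of Theorem \ref{th:hard}, a first switch shifts the two outer thresholds of a second one. The pair both inverts and amplifies, and this is enough to simulate the gates of \textsc{Pure-Circuit}.

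\section{Numerical Illustration}\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:alpha}. The entries are worst-case guarantees. A particular market may be much easier to clear.

\begin{table}[ht]
\centering
\caption{The utilization threshold $\alpha^*$}\label{tab}
\begin{tabular}{c|cccc}
&$\kappa=2$&$\kappa=3$&$\kappa=5$&$\kappa=10$\\\hline
$\gamma=0.3$&1&1&0.972&0.858\\
$\gamma=0.6$&0.980&0.862&0.683&0.472\\
$\gamma=0.9$&0.692&0.494&0.318&0.172
\end{tabular}
\end{table}

The simulations of \cite{LGH} use the exponent $0.6$ for the value of information. At $\gamma=0.6$, full clearing is tractable up to a budget ratio of $5/3$. At this elasticity $\gamma^{\gamma/(2-\gamma)}\approx0.803$, which is below $\alpha^*$ for all $\kappa\le3.5$. In that range, Theorem \ref{th:hard}(b) shows that $\alpha^*$ is the exact threshold already for markets of licensed channels and information, with no congestion.

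\section{Conclusion}\label{sec:con}

A linear Fisher market with the externalities of Assumption \ref{as:q} always has an equilibrium. Whether it can be approximated efficiently with full clearing depends on one number, the product of the largest elasticity and the budget ratio. When this number exceeds one and sufficiently congestible products are allowed, the best utilization that can be guaranteed is $\exp(-\mathrm{KL}(\gamma\,\|\,1/\kappa))$, unless PPAD has polynomial-time algorithms.

Three questions are not settled here. For markets without congestion, our bounds do not meet when $\alpha^*<\gamma^{\gamma/(2-\gamma)}$. We do not know whether the running time can be made polynomial in $\ln(1/\delta)$. Finally, sellers in a Fisher market do not act strategically, so the pricing and bargaining stages of \cite{LGH} with many sellers need a separate analysis.

\appendix

\subsection{Proof for Lemma \ref{le:round}}

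\begin{proof}
Integrating the elasticity bounds from $\eta_j$ to $1$ gives
\begin{equation}\label{eq:bounds}
(1+\beta)\ln\eta_j-n\ \le\ \Phi_j\ \le\ (1-\gamma)\ln\eta_j+n+\ln\kappa .
\end{equation}

(a) Given $j$, choose a class $i$ with $v_{ij}>0$, and let $k$ maximize $\ln v_{ik}-y_k$. Then $x_{ik}(y)\ge m_i/M\ge e^{-2n}$. By \eqref{eq:bounds} and the hypothesis, $y_k\ge-2(1+\beta)n-n-1$. The choice of $k$ gives $y_j\ge y_k-2n\ge-Y$.

(b) By (a), $\Phi_j(x(y),t)\ge-Y-E-1$. By \eqref{eq:bounds}, every market share in $x(y)$ is at least $e^{-\Lambda}$, where $\Lambda=O(n)$ does not depend on $\rho$ or $\delta$. Put $\zeta=\epsilon e^{-\Lambda}/\kappa$.

Call a pair $(i,j)$ \emph{bad} if $\ln v_{ij}-y_j<\max_k(\ln v_{ik}-y_k)-\delta/2$. Such a pair has $x_{ij}(y)\le m_ie^{-\rho\delta/2}$. For large $C$ we have $Me^{-\rho\delta/2}\le\zeta/16$. Compute $x(y)$ to polynomially many bits, delete the entries below $2m_ie^{-\rho\delta/2}$, and adjust the largest entry in each row to restore its sum. We obtain a rational profile $\hat x$ that vanishes on bad pairs and satisfies $\sum_{i,j}|\hat x_{ij}-x_{ij}(y)|\le\zeta$.

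Each $\eta_j$ and $R_j$ changes by a relative amount of at most $\epsilon$, so its logarithm changes by at most $2\epsilon$. Also $|T(\hat x)-t|\le2\epsilon$. Assumption \ref{as:q} gives
\[
|\Phi_j(\hat x,T(\hat x))-\Phi_j(x(y),t)|\le2\epsilon+2(1+\beta)\epsilon+2\beta\epsilon=4(1+\beta)\epsilon .
\]
Hence $y_j$ is within $5(1+\beta)\epsilon$ of the interval that \eqref{eq:clear} prescribes for $\hat x$. Choose a rational price in $[R_j(\hat x),e^ER_j(\hat x)]$ whose adjusted price is within $6(1+\beta)\epsilon=\delta/4$ of $y_j$. Then \eqref{eq:clear} holds. Since $\hat x$ vanishes on bad pairs, \eqref{eq:opt} holds too. All shares of $\hat x$ are at least $e^{-\Lambda}/2$.
\end{proof}

\subsection{Proof for Proposition \ref{pr:exist}}

\begin{proof}
We may assume $\delta\le1$. By \eqref{eq:bounds}, the map
\[
(y,t)\longmapsto\Big(\big(\max\{\Phi_j(x(y),t),-Y-2\}\big)_j,\ T(x(y))\Big)
\]
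sends the box $[-Y-2,n+\kappa]^M\times[0,1]$ to itself. Its Lipschitz constant in the maximum norm is $O(\rho)$, and it can be evaluated to any number of bits in polynomial time. For such a map, a rational point that moves by at most $\epsilon$ exists by Brouwer's theorem, and finding one is in PPAD \cite{Pap}.

At such a point $y_j\ge\Phi_j-\epsilon$ for all $j$, so $y_j\ge-Y$ by Lemma \ref{le:round}(a). The $j$th coordinate of the image is then at least $-Y-1$, so it equals $\Phi_j$. Lemma \ref{le:round}(b) with $E=0$ yields a $(1,\delta)$-equilibrium, which is also an $(\alpha,\delta)$-equilibrium.

Now let $\delta\to0$. The market shares stay bounded away from zero, so a subsequence of the profiles converges to one with positive shares. Conditions \eqref{eq:clear} and \eqref{eq:opt} pass to the limit and give a market equilibrium.
\end{proof}

\subsection{Proof for Proposition \ref{pr:unique}}

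\begin{proof}
Let $\gamma\kappa\le1$. The derivative \eqref{eq:marginal} can vanish only if $B_i=1$ and $b_j=\kappa=1/\gamma$. This is impossible when $x_{ij}>0$. So $\Phi_j$ is strictly increasing in each entry of its column.

Suppose that $(y,x)$ and $(y',x')$ are distinct equilibria. If $y\ne y'$, label them so that $\Delta=\max_j(y_j-y'_j)>0$. Otherwise put $\Delta=0$. Let $J$ be the set of products with $y_j-y'_j=\Delta$ whose columns in $x$ and $x'$ differ. In both cases $J$ is nonempty.

Take $j\in J$. Since $\Phi_j(x)\ge\Phi_j(x')$, strict monotonicity gives a class $i$ with $x_{ij}>x'_{ij}$. This class has a product $k$ with $x'_{ik}>x_{ik}$. Optimality in the two equilibria gives
\[
\ln v_{ij}-y_j\ge\ln v_{ik}-y_k,\qquad \ln v_{ik}-y'_k\ge\ln v_{ij}-y'_j .
\]
Their sum shows that $y_k-y'_k\ge\Delta$. Hence $k\in J$, both inequalities are equalities, and both $j$ and $k$ are best for $i$ at $y$.

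Repeat the step from $k$. The sign of $x_{ij}-x'_{ij}$ fixes the direction in which an edge can be crossed, so the walk eventually closes a simple cycle of length at least four. Every edge of the cycle joins a class to one of its best products at $y$. The alternating sum of $\ln v_{ij}$ along it is therefore zero, contrary to genericity.

Now let $\gamma\kappa>1$. As in Section \ref{sec:hard}, masses need not be normalized. Suppose that a product of quality $\eta^\gamma$ has mass $a$ of budget $\kappa$ and mass $z$ of budget $1$. Its value of $\Phi$ is
\begin{equation}\label{eq:varphi}
\varphi(a,z)=\ln(\kappa a+z)-\gamma\ln(a+z).
\end{equation}
With $z^*=(\gamma\kappa-1)/(1-\gamma)$, direct calculation gives
\begin{equation}\label{eq:dip}
\frac{\partial\varphi(1,z)}{\partial z}=\frac{(1-\gamma)(z-z^*)}{(\kappa+z)(1+z)},\qquad
\varphi(1,0)=\ln\kappa,\qquad\varphi(1,z^*)=\ln\kappa-D .
\end{equation}
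Give product 1 quality $\eta^\gamma$ and a captive class of mass $1$ and budget $\kappa$. Give product 2 quality $1$ and a captive class of mass $Z$ and budget $1$. Add a class of mass $z^*$ and budget $1$, with valuations $v_1,v_2$. If mass $z$ of it chooses product 1, then $\Phi_1-\Phi_2=\varphi(1,z)-\ln(Z+z^*-z)$. For large $Z$, this is smaller at $z=z^*$ than at $z=0$. Choose $\ln(v_1/v_2)$ strictly between the two values. Then both $z=0$ and $z=z^*$ are equilibria. The valuation graph has no cycle, so the valuations are generic.
\end{proof}

\subsection{Proof for Lemma \ref{le:mono}}

\begin{proof}
We have $d(1/\gamma)=0$, and for $b>1/\gamma$,
\[
d'(b)=\frac1b-\frac{1-\gamma}{b-1}=\frac{\gamma b-1}{b(b-1)}>0 .
\]
Thus $d$ is continuously differentiable and $0\le d(b_j)\le D$, which proves the first claim. The function $\psi(b)=\ln b-d(b)$ satisfies $\psi'(b)\ge0$ and $(b-1)\psi'(b)\le1-\gamma$ for all $b\ge1$. Write
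\[
\Psi_j=\ln\eta_j-\ln q_j(\eta_j,t)+\psi(b_j)+D .
\]
Since $\partial b_j/\partial x_{ij}=(B_i-b_j)/\eta_j$ and $B_i\ge1$,
\[
\eta_j\frac{\partial\Psi_j}{\partial x_{ij}}\ \ge\ 1-\gamma-(b_j-1)\psi'(b_j)\ \ge\ 0 .
\]
Scaling the column leaves $b_j$ unchanged, and the derivative of $\ln\eta-\ln q_j$ in $\ln\eta$ is at most $1+\beta$. This proves the last claim.
\end{proof}

\subsection{Proof for Theorem \ref{th:alg}}

\begin{proof}
Write $F_j(y,t)=\Psi_j(x(y),t)$.

\emph{Step 1: The inner loop.} We show that $y_j\le F_j(y,t)$ for all $j$ throughout the loop. This holds at the start, because \eqref{eq:logit} is unchanged when the same number is added to every $y_j$.

Suppose that $y_j$ is raised by $h$. Before the step, $F_j-y_j>\theta/2$. Each entry of column $j$ is multiplied by at least $e^{-\rho h}$. By Lemma \ref{le:mono}, $F_j-y_j$ falls by at most $h+(1+\beta)\rho h=\theta/2$. No entry of another column falls, so no other target falls. The inequalities are preserved.

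By \eqref{eq:bounds}, $F_j\le n+\ln\kappa+D$. Every share in $x(0)$ is at least $e^{-2n-2\rho n}$, so the starting value is at least $-O(\rho n)$. The loop therefore ends after $O(M\rho n/h)$ steps. Its output $y^t$ satisfies
\begin{equation}\label{eq:exit}
0\le F_j(y^t,t)-y^t_j\le\theta\qquad\text{for all }j.
\end{equation}

\emph{Step 2: The shared load.} Let $y$ and $y'$ be the outputs at adjacent grid points $t$ and $t'$. Choose $j$ to maximize $y_j-y'_j$. Then $x_{ij}(y)\le x_{ij}(y')$ for all $i$ by \eqref{eq:logit}. Lemma \ref{le:mono}, Assumption \ref{as:q} and \eqref{eq:exit} give
\[
y_j\le F_j(y,t)\le F_j(y',t)\le F_j(y',t')+\beta\theta\le y'_j+(1+\beta)\theta .
\]
By symmetry, $\|y-y'\|_\infty\le(1+\beta)\theta$. Corresponding entries of $x(y)$ and $x(y')$ differ by a factor of at most $e^{2\rho(1+\beta)\theta}$. Hence the two loads differ by at most $4\rho(1+\beta)\theta$.

It follows that $T(x(y^t))-t$ changes by at most $5\rho(1+\beta)\theta\le\epsilon/2$ between adjacent grid points. It is non-negative at $t=0$ and non-positive at $t=1$. At some grid point its absolute value is at most $\epsilon/2$, so the algorithm stops.

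\emph{Step 3: The output.} When the algorithm stops, $|T(x(y))-t|\le\epsilon$. By \eqref{eq:exit} and Lemma \ref{le:mono}, $-\theta\le y_j-\Phi_j(x(y),t)\le D$. Lemma \ref{le:round}(b) returns an $(e^{-D},\delta)$-equilibrium. All loop counts, and the logarithms of all nonzero entries of $x(y)$, are polynomially bounded in $n$ and $1/\delta$. Polynomially many bits therefore suffice for every evaluation.
\end{proof}

\subsection{Proof for Lemma \ref{le:buffer}}

We first fix a rule for choosing reference levels. Suppose that a product has $\Phi_j\ge\Phi^+$ in certain \emph{high} situations and $\Phi_j\le\Phi^-$ in certain \emph{low} situations, where $\Phi^+-\Phi^->E$. Set $r_j=(\Phi^++\Phi^-+E)/2$. By \eqref{eq:clear}, for $0<s\le(\Phi^+-\Phi^--E)/2$,
\begin{equation}\label{eq:sep}
w_j\ge s\ \text{ in high situations},\qquad w_j\le-s\ \text{ in low situations}.
\end{equation}
Multiplying all masses at the product by $X$ adds $(1-\sigma_j)\ln X$ to $\Phi_j$. It therefore does not change the admissible values of $s$.

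\begin{proof}
\emph{Step 1: Parameters.} Choose $(\lambda,\sigma_1,\sigma_2)$ to be $(\kappa,-\beta,0)$ in case (a), $(1/\gamma,0,\gamma)$ in case (b), and $(1/\gamma,\gamma,\gamma)$ in case (c). Write $\phi_\sigma(R,\eta)=\ln R-\sigma\ln\eta$. We claim that there are positive rationals $c_1,c_2,G_1,G_2$ with $G_1G_2>1$ and
\begin{align}
\phi_{\sigma_1}(c_1+1,c_1+1)-\phi_{\sigma_1}(c_1+\lambda G_1,c_1+G_1)&>E,\label{eq:g1}\\
\phi_{\sigma_2}(c_2+\lambda,c_2+1)-\phi_{\sigma_2}(c_2+G_2,c_2+G_2)&>E.\label{eq:g2}
\end{align}
At $c_1=c_2=0$, these inequalities read
\[
\ln G_1<-\frac{\ln\lambda+E}{1-\sigma_1},\qquad \ln G_2<\frac{\ln\lambda-E}{1-\sigma_2}.
\]
They are compatible with $G_1G_2>1$ exactly when
\begin{equation}\label{eq:gain}
E<\frac{\sigma_2-\sigma_1}{2-\sigma_1-\sigma_2}\ln\lambda .
\end{equation}
In case (a), the right side is $\frac{\beta}{2+\beta}\ln\kappa\ge\gamma\ln\kappa$. Since $\gamma>1/\kappa$, the second term in $d(\kappa)$ is negative, so $E<D<\gamma\ln\kappa$. In case (b), \eqref{eq:gain} is the hypothesis on $\alpha$. In both cases the strict inequalities persist for small positive $c_1,c_2$.

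In case (c), Bernoulli's inequality gives $\lambda^{1/(1-\gamma)}>(\lambda-\gamma)/(1-\gamma)$. So we can choose
\[
G_1<\frac{1-\gamma}{\lambda-\gamma},\qquad G_2<\lambda^{1/(1-\gamma)},\qquad G_1G_2>1 .
\]
The left side of \eqref{eq:g2} is positive for small $c_2$. The left side of \eqref{eq:g1} equals
\[
\frac{(1-\gamma)-(\lambda-\gamma)G_1}{c_1}+O(c_1^{-2}),
\]
which is positive for large $c_1$. Define $\ln(1/\alpha_0)$ to be the smaller of the two left sides. It depends only on $\gamma$. This proves the claim.

\emph{Step 2: Relays.} For $k\in\{1,2\}$, a \emph{relay} of type $k$ and scale $X$ is a product of quality $\eta^{\sigma_k}$ with the following classes:
\begin{itemize}
\item a captive class of mass $c_kX$ and budget $1$;
\item one or two incoming links, each of mass $X$;
\item one outgoing link of mass $G_kX$.
\end{itemize}
For type 1, incoming links have budget $1$ and the outgoing link has budget $\lambda$. For type 2, these budgets are exchanged.

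All budgets at a relay lie in $[1,\lambda]$, and $\lambda\sigma_k\le1$. By the identity in \eqref{eq:marginal}, its $\Phi$ is non-decreasing in the mass of each class present. Call a situation high if some incoming link is on, and low if all are off. Inequalities \eqref{eq:g1} and \eqref{eq:g2} separate these situations by more than $E$, whatever the outgoing link does. Thus \eqref{eq:sep} applies.

Let $\tau$ be the largest incoming threshold and $w$ the signal of the relay. By \eqref{eq:link}, $w<\tau-2\delta$ forces a high situation, and $w>\tau+2\delta$ forces a low one. Hence
\begin{equation}\label{eq:relay}
\min\{\tau-2\delta,s\}\le w\le\max\{\tau+2\delta,-s\}.
\end{equation}

We also need a \emph{terminal} relay. Take a type 1 relay with a single incoming link, and remove its outgoing link. The gap between the on and off situations still exceeds $E$. Since $c_1>0$, continuity gives $G_0>0$ such that this remains true when users of any budgets in $[1,\kappa]$, with total mass at most $G_0X$, may also be present. So \eqref{eq:relay} holds for a terminal relay with arbitrary outgoing links of that total mass. There are only three designs up to scale, and every sufficiently small $s$ works for all of them.

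\emph{Step 3: The chain.} Join relays of types $1,2,1,2,\dots$ by links of offset zero, starting at scale $1$. Their scales are $1,G_1,G_1G_2,G_1^2G_2,\dots$. End with a terminal relay of scale $(G_1G_2)^r\ge W/G_0$, where $r\ge1$. Applying \eqref{eq:relay} to the $\ell=2r+1$ relays in turn proves the lemma.
\end{proof}

\subsection{Proof for Lemma \ref{le:switch}}

\begin{proof}
We use $\varphi$ and $z^*$ from \eqref{eq:varphi} and \eqref{eq:dip}. The function $\varphi$ is increasing in $a$, because $\kappa/(\kappa a+z)>\gamma/(a+z)$. By scaling and \eqref{eq:dip},
\[
\varphi(a,z)\ge\ln\kappa-D+(1-\gamma)\ln a\qquad(a>0).
\]
Choose rationals $A$ and $\mu$ with $(1-\gamma)\ln A\ge D$ and $0<\mu<z^*$. For now, give $\mathsf H,\mathsf C,\mathsf L$ the masses $1,z^*,A$, and give the outgoing link mass $\mu$. In an equilibrium the product has a positive share, so $\Phi$ is defined. Consider four situations.
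\begin{enumerate}
\item $\mathsf L$ is on. Then $a\ge A$, so $\Phi\ge\ln\kappa\ge\varphi(1,\mu)$.
\item $\mathsf H$ is on and $\mathsf C$ is off. Then $a\ge1$ and $z\le\mu$, so $\Phi\ge\varphi(1,z)\ge\varphi(1,\mu)$.
\item $\mathsf H$ and $\mathsf L$ are off. Then $a=0$ and $z\le z^*+\mu$, so $\Phi\le\varphi(0,z^*+\mu)\le\varphi(1,z^*+\mu)$.
\item $\mathsf C$ is on and $\mathsf L$ is off. Then $a\le1$ and $z^*\le z\le z^*+\mu$, so $\Phi\le\varphi(1,z^*+\mu)$.
\end{enumerate}
As $\mu\to0$, the difference $\varphi(1,\mu)-\varphi(1,z^*+\mu)$ tends to $D>E$. Fix $\mu$ so that it exceeds $E$, and multiply all four masses by $1/\mu$. By \eqref{eq:sep}, $w\ge s$ in situations 1 and 2, and $w\le-s$ in situations 3 and 4.

If $w<\tau_{\mathsf L}-2\delta$, then situation 1 holds by \eqref{eq:link}. This gives $w\ge s>\tau_{\mathsf L}$, a contradiction. If $w>\tau_{\mathsf H}+2\delta$, then situation 3 holds, and $w\le-s<\tau_{\mathsf H}$ is again a contradiction. Therefore
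\[
\tau_{\mathsf L}-2\delta\le w\le\tau_{\mathsf H}+2\delta .
\]
Suppose that $\tau_{\mathsf C}<\tau_{\mathsf L}-4\delta$. Then $\mathsf C$ is off. If $w<\tau_{\mathsf H}-2\delta$, situation 2 would give $w\ge s>\tau_{\mathsf H}$. Hence $|w-\tau_{\mathsf H}|\le2\delta$.

Suppose instead that $\tau_{\mathsf C}>\tau_{\mathsf H}+4\delta$. Then $\mathsf C$ is on. If $w>\tau_{\mathsf L}+2\delta$, situation 4 would give $w\le-s<\tau_{\mathsf L}$. Hence $|w-\tau_{\mathsf L}|\le2\delta$.
\end{proof}

\subsection{Proof for Theorem \ref{th:hard}}

An instance of \textsc{Pure-Circuit} consists of nodes and gates, with every node the output of exactly one gate. Cycles are allowed. The task is to assign a value in $\{0,1,\bot\}$ to each node, subject to the following rules.
\begin{itemize}
\item NOT: if the input is $0$ or $1$, the output is the opposite bit.
\item NOR: if some input is $1$, the output is $0$. If both inputs are $0$, the output is $1$.
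\item PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete even when every node is the input of exactly one gate \cite[Corollary 2.3]{PC}.

\begin{proof}
Membership in PPAD is Proposition \ref{pr:exist}. For hardness we reduce from the restricted problem above.

\emph{Step 1: Constants.} Choose $s$ small enough for Lemmas \ref{le:buffer} and \ref{le:switch}. Let $W_0$ be the total mass of the three incoming links of a switch. Use buffers with $W=2W_0+2$, and let $\ell$ be their length. Set
\[
u=s/20,\qquad \xi=u/10,\qquad \delta=\xi/(2\ell).
\]
None of these numbers depends on the circuit. A buffer copies any $\Theta\in[-s,s]$ with error at most $\xi$, and $2\delta\le\xi$.

\emph{Step 2: A common reference.} The market contains one reference product, numbered $0$, and a copy of the circuit for each
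\[
\nu=0,1,\dots,\lceil(\ln(2\kappa)+E)/\xi\rceil .
\]
Let $Z$ be the total mass of the links that leave product $0$ in the construction below. No link enters it. Give it quality $\eta^\gamma$, a captive class of mass $Z$ and budget $1$, and reference level $r_0=(1-\gamma)\ln Z$. Then $Z\le\eta_0\le2Z$, so \eqref{eq:clear} gives $0\le w_0\le\ln(2\kappa)+E$. In every $(\alpha,\delta)$-equilibrium, some copy therefore has $|w_0-\nu\xi|\le\xi$. Call such a copy \emph{good}.

\emph{Step 3: The inverter.} In copy $\nu$, an \emph{inverter} consists of three buffers $P_0,P_1,P_2$ and two switches $S_1,S_2$. Its inputs are the one or two links that enter $P_0$. Its output is the signal at the end of $P_2$. The internal links are as follows.
\begin{itemize}
\item The links $\mathsf C$ of both switches come from $P_0$, with offset $0$.
\item The links $\mathsf H$ and $\mathsf L$ of $S_1$ come from product $0$, with offsets $-\nu\xi+5u$ and $-\nu\xi-5u$.
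\item The links $\mathsf H$ and $\mathsf L$ of $S_2$ come from $P_1$, with offsets $10u$ and $-10u$.
\item For $k=1,2$, the outgoing link of $S_k$ enters $P_k$, with offset $0$.
\end{itemize}
Let $\Theta$ be the largest input threshold. We claim that, in a good copy,
\begin{equation}\label{eq:inv}
\Theta\ge6u\ \Longrightarrow\ \text{output}\le-14u,\qquad
\Theta\le-6u\ \Longrightarrow\ \text{output}\ge14u .
\end{equation}

Let $\Theta\ge6u$. By Lemma \ref{le:buffer}, both switches have $\tau_{\mathsf C}\ge6u-\xi$. The outer thresholds of $S_1$ are within $\xi$ of $\pm5u$, so
\[
\tau_{\mathsf H}+4\delta\le5u+3\xi<\tau_{\mathsf C}.
\]
By Lemma \ref{le:switch}, the signal of $S_1$ is within $2\xi$ of $-5u$. The signal of $P_1$ is then within $3\xi$ of $-5u$. Hence the outer thresholds of $S_2$ are within $3\xi$ of $5u$ and $-15u$. They lie in $(-s,s)$, and
\[
\tau_{\mathsf H}+4\delta\le5u+5\xi<\tau_{\mathsf C}.
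\]
So the signal of $S_2$ is within $4\xi$ of $-15u$, and the output is within $5\xi$ of $-15u$.

Let $\Theta\le-6u$. Now $\tau_{\mathsf C}\le-6u+\xi$, and the other implication of Lemma \ref{le:switch} applies with the same error bounds. The signal of $P_1$ is within $3\xi$ of $5u$. The outer thresholds of $S_2$ are within $3\xi$ of $15u$ and $-5u$, and the output is within $5\xi$ of $15u$. This proves \eqref{eq:inv}.

\emph{Step 4: The gates.} In each copy, every node is represented by the output of an inverter. All links between inverters have mass $1$ and budget $1$.
\begin{itemize}
\item A NOT or NOR gate is one inverter, fed by links of offset $0$ from its input nodes.
\item Each output of a PURIFY gate is produced by two inverters in series, joined with offset $0$. The first pair reads the input node with offset $6u$, and the second reads it with offset $-6u$.
\end{itemize}
At most two unit links leave any $P_2$, and mass at most $2W_0$ leaves any $P_0$ or $P_1$. So every buffer respects its bound $W$. The market has size polynomial in the circuit. It uses only the stated qualities and budgets, and each class values at most two products.

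\emph{Step 5: Decoding.} Given an $(\alpha,\delta)$-equilibrium, compute each node signal to within $u$. Assign $1$ if the computed value is at least $13u$, assign $0$ if it is at most $-13u$, and assign $\bot$ otherwise. The value $1$ implies $w\ge12u$, and $w\ge14u$ implies the value $1$. The symmetric statements hold for $0$.

Consider a good copy. The NOT and NOR rules follow from \eqref{eq:inv}, since $\Theta$ is the largest input signal. Now take a PURIFY gate with input signal $w$, and apply \eqref{eq:inv} twice along each pair. If $w\ge0$, the first output is $1$. If $w\le0$, the second output is $0$. If $w\ge12u$, both are $1$, and if $w\le-12u$, both are $0$. All gates are therefore satisfied. We check the constantly many copies and return an assignment that satisfies the circuit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LGH} Y.~Luo, L.~Gao, and J.~Huang, ``An integrated spectrum and information market for green cognitive communications,'' arXiv:1603.04982, 2016.

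\bibitem{EG} E.~Eisenberg and D.~Gale, ``Consensus of subjective probabilities: The pari-mutuel method,'' \emph{Annals of Mathematical Statistics}, vol.~30, no.~1, 1959.

\bibitem{DPSV} N.~R. Devanur, C.~H. Papadimitriou, A.~Saberi, and V.~V. Vazirani, ``Market equilibrium via a primal--dual algorithm for a convex program,'' \emph{Journal of the ACM}, vol.~55, no.~5, 2008.

\bibitem{MINE} Y.~Luo, L.~Gao, and J.~Huang, ``MINE GOLD to deliver green cognitive communications,'' arXiv:1509.03992, 2015.

\bibitem{CT} X.~Chen and S.-H. Teng, ``A complexity view of markets with social influence,'' arXiv:1009.0309, 2010.

\bibitem{ZGG} J.~Zhao, D.~Goktas, and A.~Greenwald, ``Fisher markets with social influence,'' arXiv:2303.06307, 2023.

\bibitem{AA} T.~Allen and C.~Arkolakis, ``Trade and the topography of the spatial economy,'' \emph{Quarterly Journal of Economics}, vol.~129, no.~3, 2014.

\bibitem{PC} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, ``Pure-Circuit: Strong inapproximability for PPAD,'' \emph{FOCS}, 2022, arXiv:2209.15149.

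\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, ``Constant inapproximability for Fisher markets,'' \emph{ACM EC}, 2024, arXiv:2605.10802.

\bibitem{Str} ``Strengthening the constant inapproximability of Fisher markets,'' arXiv:2612.38021, 2026.

\bibitem{ABH} K.~J. Arrow, H.~D. Block, and L.~Hurwicz, ``On the stability of the competitive equilibrium, II,'' \emph{Econometrica}, vol.~27, no.~1, 1959.

\bibitem{KC} A.~S. Kelso and V.~P. Crawford, ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, vol.~50, no.~6, 1982.

\bibitem{PCP} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos, ``Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD,'' arXiv:2604.27276, 2026.

\bibitem{Pap} C.~H. Papadimitriou, ``On the complexity of the parity argument and other inefficient proofs of existence,'' \emph{Journal of Computer and System Sciences}, vol.~48, no.~3, 1994.

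\end{thebibliography}

\end{document}
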